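\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\verts}{\mathcal{V}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\hyb}{\mathcal{H}}
\newcommand{\attr}{\mathcal{A}}
\newcommand{\lap}{\mathsf{L}}
\newcommand{\WV}{\mathsf{V}}
\newcommand{\WD}{\mathsf{D}}
\newcommand{\sproj}{\mathsf{S}}
\newcommand{\heat}{\mathsf{E}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Worst-Case Clock Skew of ChronoSync:\\
Order-Optimal Bounds under Asynchronous Broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, the worst-case accuracy of
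\texttt{ChronoSync}, the decentralized time synchronization protocol of Zegers
and Phillips. We keep their model: a static, connected, undirected graph on $N$
agents, instantaneous broadcasts triggered by independent timers, and a bounded
perturbation shared by the two clocks of each agent. Their stability theorem
assumes a matrix inequality and certifies an error of order at least
$\bar\delta\sqrt N K$ when all perturbation bounds equal $\bar\delta$. Here
$K=2+\Delta/\lambda_2$, where $\Delta$ is the maximum degree and $\lambda_2$ the
algebraic connectivity. We assume only that the product of the gain, the degree,
and the longest broadcast interval of each agent is at most some $\gamma<1$,
which their matrix inequality implies. We prove global practical exponential
stability with an ultimate skew of $O(\bar\delta\sqrt{\log N\log K})$, and hence
$O(\bar\delta\log N)$, between any two clocks and for every broadcast schedule.
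The constant depends only on $\gamma$, the timer parameters, and the estimator
gains. Graphs of maximum degree four show that the joint dependence on $N$ and
$K$ cannot be improved for this protocol, even for neighboring clocks.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
A multi-agent system (MAS) without access to an external time standard must
build a common time from messages between neighbors. Oscillators are perturbed
persistently, so some disagreement, or \emph{skew}, remains after all transients
have passed. Scheduling and sensor fusion must be designed around the largest
skew that can occur. It therefore matters how this quantity grows with the
network, and whether the growth suggested by a stability proof belongs to the
protocol or only to the proof.

\subsection{Literature Review}
Building on the hybrid protocol of Guarro and Sanfelice~\cite{GS}, Zegers and
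Phillips~\cite{ZP} introduced \texttt{ChronoSync}, which combines local drift
estimators with asynchronous broadcasts. Their Theorem~1 gives global practical
exponential stability when a timer-dependent matrix inequality is feasible. On a
path with perturbation bounds $\bar\delta$, the radius it certifies is at least
of order $\bar\delta N^{5/2}$, whichever matrices are chosen
(Corollary~\ref{cor:compare}).

Convergence of consensus under asynchronous sampling is well studied; see, e.g.,
\cite{MXS,XSR}. The bounds of~\cite{XSR} for measurement errors come from a
quadratic Lyapunov function and are Euclidean. Standard tracking bounds for
dynamic average consensus are proportional to $1/\lambda_2$~\cite{Kia}. The
closest antecedent of our estimates is the work of Frasca, Carli, Fagnani, and
Zampieri~\cite{FCFZ} on quantized averaging. For a synchronous, time-invariant
iteration, they observed that bounded errors entering through the Laplacian have
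a root-mean-square effect that is at most logarithmic in the inverse spectral
gap. We exploit the same structure, but must control every agent under an
arbitrary asynchronous schedule.

In distributed computing, where message delays are uncertain, the global skew is
linear in the diameter~\cite{BW} and the optimal skew between neighbors is
logarithmic in it~\cite{LLW}; see~\cite{Lenzen} for recent refinements. These
results are not comparable with ours, since the model of~\cite{ZP} has no delays
and integrates its estimators in true time.

\subsection{Contribution}
We strengthen~\cite[Theorem 1]{ZP} without changing the protocol or the model.
Let $\delta$ be the vector of perturbation bounds.
\begin{enumerate}
\item The matrix inequality is replaced by the local
test~\eqref{eq:test}, which it implies.
\item Under this test, the ultimate skew is
$O(\|\delta\|_\infty\sqrt{\log N\log K})$ and the ultimate distance to the
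attractor is $O(\|\delta\|\sqrt{\log K})$ (Theorem~\ref{thm:main}). The radius
in~\cite{ZP} is at least of order $\|\delta\|K$.
\item Both orders are attained by suitable graphs and perturbations, and the
threshold in the test cannot be raised (Theorem~\ref{thm:lower}).
\end{enumerate}
The main difficulty is asynchrony. A small-gain argument in the supremum norm,
based on Lemma~\ref{lem:heat}, would require the broadcast intervals to shrink
with $N$. Instead, we close the loop in a mean-square norm weighted by a smoothed
heat kernel. We then recover pointwise bounds by expanding the recent past along
random paths.

Several tools are borrowed. Entropy increments bound spatial differences of
random walks in~\cite{BDKY}; we apply this idea to time derivatives through the
semigroup interpolation of~\cite{BGL}. We also use exponential weights in the
manner of Davies~\cite{Davies}, Nash's decay argument~\cite{Nash}, Opial's
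inequality~\cite{Opial}, and an elementary case of variation
diminishing~\cite{Karlin}. The versions we need are proved below.

\section{Preliminaries}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the
sum and maximum norms. The $p$th unit vector is $\unit_p$, and $1_N$ is the
vector of ones. Products, quotients, and squares of vectors are entrywise, as are
absolute values and inequalities of vectors and matrices. The distance from $\xi$
to a set $\attr$ is $|\xi|_\attr$. Hybrid systems and their solutions are
understood as in~\cite{GST}. The constant $C$ may change from line to line; its
permitted dependencies are stated where it is used.

\subsection{Graphs}
Let $\graph$ be a connected, undirected graph on $\verts=\{1,\dots,N\}$,
$N\ge2$, with Laplacian $\lap$, degrees $\deg_p$, and maximum degree $\Delta$.
Let $\lambda_2$ be the smallest positive eigenvalue of $\lap$. Write
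$\lap=\WV\WD\WV^\top$, where $\WD$ is diagonal and positive definite,
$\WV^\top\WV=I_{N-1}$, and $\WV\WV^\top=\sproj\coloneqq I-1_N1_N^\top/N$. Define
\[
K\coloneqq2+\Delta/\lambda_2,\qquad A\coloneqq\lap/\Delta,\qquad
\beta\coloneqq\lambda_2/\Delta,\qquad \heat_s\coloneqq e^{-sA}.
\]
The matrices $I-A$ and $\heat_s$ are symmetric and stochastic, and the spectrum
of $A$ lies in $\{0\}\cup[\beta,2]$. A unit vector $f\perp1_N$ has two entries
that differ by at least $N^{-1/2}$. The Cauchy--Schwarz inequality along a path
between them gives $f^\top\lap f\ge N^{-2}$. Hence $K\le2+N^3$.

For $o\in\verts$, let
$H_o(s)\coloneqq-\sum_p(\heat_s)_{op}\log(\heat_s)_{op}\in[0,\log N]$.

\begin{lemma}\label{lem:heat}
The function $H_o$ is nondecreasing, and $\log N-H_o(s)\le Ne^{-2\beta s}$. For
all $f\in\RR^N$ and $s>0$,
\begin{equation}\label{eq:heat}
(A\heat_sf)_o^2\le
\min\left\{\frac1s,\frac{2(H_o(s)-H_o(s/2))}{s^2}\right\}(\heat_sf^2)_o .
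\end{equation}
\hfill$\triangle$
\end{lemma}
\begin{proof}
With $\pi_i(s)\coloneqq e^{-s}s^i/i!$,
\begin{equation}\label{eq:poisson}
\heat_s=\sum_{i\ge0}\pi_i(s)(I-A)^i,\qquad
A\heat_s=\sum_{i\ge0}\pi_i(s)(1-i/s)(I-A)^i.
\end{equation}
Since $\sum_i\pi_i(s)(1-i/s)^2=1/s$, the Cauchy--Schwarz and Jensen inequalities
give the first bound in~\eqref{eq:heat}.

For $0<t\le s$, put $m(t)=\heat_t\unit_o$ and $F(t)=\heat_{s-t}f$. With sums
taken over unordered edges, direct differentiation gives
\begin{align*}
H_o'(t)&=\frac1\Delta\sum(m_p-m_q)(\log m_p-\log m_q)
\ge\frac2\Delta\sum\frac{(m_p-m_q)^2}{m_p+m_q},\\
\frac{d}{dt}m^\top F^2&=\frac1\Delta\sum(m_p+m_q)(F_p-F_q)^2 .
\end{align*}
The inequality holds because the logarithmic mean is at most the arithmetic
mean. For every such $t$,
\[
|(A\heat_sf)_o|=\Big|\frac1\Delta\sum(m_p-m_q)(F_p-F_q)\Big|
\le\Big(\frac{H_o'(t)}2\Big)^{1/2}\Big(\frac{d}{dt}m^\top F^2\Big)^{1/2}.
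\]
Integrate over $[s/2,s]$, apply Cauchy--Schwarz, and use
$m(s)^\top F(s)^2=(\heat_sf^2)_o$. This gives the second bound. Finally,
Jensen's inequality gives
$\log N-H_o(s)\le\log(N\|m(s)\|^2)\le N\|\sproj m(s)\|^2\le Ne^{-2\beta s}$.
\end{proof}

For $\ell\ge1$ and $s\ge0$, define the smoothed kernel
\[
\Theta_s\coloneqq\frac1{2\ell}\int_0^\infty e^{-|s-t|/\ell}\heat_t\,dt .
\]
It is symmetric, commutes with $A$, and has positive entries with row sums at
most one.

\begin{lemma}\label{lem:theta}
For $s>0$, one has $|\Theta_s'|\le\Theta_s/\ell$, $A\Theta_s\ge-\Theta_s'$, and
$\heat_s\le2e^3(1+\ell/\sqrt s)\Theta_s$.\hfill$\triangle$
\end{lemma}
\begin{proof}
Differentiation gives the first claim. Integration by parts gives
$A\Theta_s=e^{-s/\ell}I/(2\ell)-\Theta_s'$, and thus the second. Let
$0\le t\le\sqrt s$. If $s\ge4$, the inequality $\log(1+x)\ge x-x^2$ for
$|x|\le1/2$ shows that $\pi_i(s+t)\ge\pi_i(s)/e$ for $i\ge s$ and
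$\pi_i(s-t)\ge\pi_i(s)/e$ for $i\le s$. By~\eqref{eq:poisson},
$\heat_s\le e(\heat_{s-t}+\heat_{s+t})$. If $s<4$, then
$\heat_s\le e^t\heat_{s+t}\le e^2\heat_{s+t}$. In both cases, average over
$t\in[0,\min\{\sqrt s,\ell\}]$.
\end{proof}

\section{Problem Formulation}
As in~\cite{ZP}, agent $p$ has a hardware clock $\theta_p$ and a software clock
$\vartheta_p$ satisfying
\[
\dot\theta_p=a_p+d_p,\qquad\dot\vartheta_p=a_p+d_p+u_p,\qquad|d_p|\le\delta_p.
\]
The drift $a_p$ is an unknown constant, $u_p$ is the control, and $d_p$ is an
arbitrary measurable perturbation. Let $\delta\coloneqq(\delta_p)_{p\in\verts}$.
The same $d_p$ acts on both clocks. This is part of the model of~\cite{ZP} (see
the set $P_z$ there), and it is essential below.

The software clocks should agree and advance at a prescribed rate $a^\star$. The
MAS achieves \emph{$\nu$-approximate synchronization} if, along each maximal
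solution, eventually $|\vartheta_p-\vartheta_q|\le\nu$ on every edge. Our
objective is the order of the smallest $\nu$ that \texttt{ChronoSync} guarantees
in terms of $N$ and $K$.

\section{Hybrid System Development}
We first recall the protocol. Agent $p$ runs a timer $\tau_p\in[0,T_2^p]$ with
$\dot\tau_p\in[-b_p-\delta_p,-b_p+\delta_p]$, where $b_p>\delta_p$. When
$\tau_p=0$, the timer is reset into $[T_1^p,T_2^p]$, where $0<T_1^p\le T_2^p$,
and the agent broadcasts. The agent and its neighbors then set
$\hat\vartheta_p^+=\vartheta_p$. During flows, with gains $k_u,k_a,k_\theta>0$,
\[
\dot{\hat\vartheta}_p=a^\star,\quad
\dot{\hat a}_p=k_a(\theta_p-\hat\theta_p),\quad
\dot{\hat\theta}_p=\hat a_p+k_\theta(\theta_p-\hat\theta_p),\quad
u_p=a^\star-\hat a_p-k_u(\lap\hat\vartheta)_p .
\]
Let $\eta=\WV^\top\vartheta$, $\tilde\vartheta=\vartheta-\hat\vartheta$,
$\tilde a=a-\hat a$, $\tilde\theta=\theta-\hat\theta$, and
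$z=(\eta,\tilde\vartheta,\tilde a,\tilde\theta)$. The closed-loop system $\hyb$
has state $\xi=(z,\tau)$, flow set
$\mathcal C=\{\xi:\tau_p\in[0,T_2^p]\text{ for all }p\}$, and flows
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot\eta&=-k_u\WD(\eta-\WV^\top\tilde\vartheta)+\WV^\top(\tilde a+d),&
\dot{\tilde a}&=-k_a\tilde\theta,\\
\dot{\tilde\vartheta}&=-k_u\lap(\WV\eta-\tilde\vartheta)+\tilde a+d,&
\dot{\tilde\theta}&=\tilde a-k_\theta\tilde\theta+d,
\end{aligned}
\end{equation}
together with the timer inclusions. A jump of agent $p$ resets $\tau_p$ and sets
$\tilde\vartheta_p$ to zero. Clock differences are functions of the state,
because $\sproj\vartheta=\WV\eta$.

The attractor is $\attr=\{\xi\in\mathcal C:z=0\}$, so $|\xi|_\attr=\|z\|$ on
$\mathcal C$. All solutions are taken to start in $\mathcal C$. The set $\attr$
is \emph{globally practically exponentially stable} (GPES) if every maximal
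solution $\phi$ is complete and
$|\phi(t,j)|_\attr\le\kappa_1e^{-\kappa_0(t+j)}|\phi(0,0)|_\attr+\kappa_2$ for
some positive constants $\kappa_0,\kappa_1,\kappa_2$.

The longest possible wait for a broadcast of agent $p$ is
$h_p\coloneqq T_2^p/(b_p-\delta_p)$. Let $h_{\min}$ and $h_{\max}$ be the
smallest and largest of the $h_p$. Our hypothesis is that, for some
$\gamma\in(0,1)$,
\begin{equation}\label{eq:test}
k_u\deg_p h_p\le\gamma\qquad\text{for all }p\in\verts .
\end{equation}

The analysis starts from the following consequence of~\eqref{eq:flow}:
\begin{equation}\label{eq:r}
r\coloneqq\tilde\theta-\frac{k_\theta}{k_a}\tilde a
\qquad\text{satisfies}\qquad\dot r=\tilde a+d .
\end{equation}
Thus, the input that drives the clocks apart is the derivative of a bounded
signal. Fix a solution. Call time $0$ and the broadcast times of agent $p$ its
\emph{sampling instants}, and let $t_p(t)$ be the last one not exceeding $t$.
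For a signal $f$, write
\[
f^\flat_p(t)\coloneqq f_p(t_p(t)),\qquad
(\JJ f)_p(t)\coloneqq\int_{t_p(t)}^tf_p(s)\,ds .
\]
Let $y\coloneqq\vartheta-a^\star t1_N-r$ and $n\coloneqq r^\flat-\iota$, where
$\iota_p$ equals $\tilde\vartheta_p(0,0)$ before the first broadcast of agent $p$
and zero afterwards. Then $\hat\vartheta-a^\star t1_N=y^\flat+n$, so
$\dot y=-k_u\lap(y^\flat+n)$. In the rescaled time $k_u\Delta t$, this becomes
\begin{equation}\label{eq:sys}
\dot y=-A(y^\flat+n),\qquad\text{equivalently}\qquad
\dot y=-A(y-g),\quad g\coloneqq\JJ\dot y-n .
\end{equation}

Put $\chi\coloneqq h_{\max}/h_{\min}$ and
$c_p\coloneqq\max\{A_{pp},\gamma/\chi\}\le1$. By~\eqref{eq:test},
$k_u\Delta\le1/h_{\min}$, and each rescaled sampling interval $\mathcal I$ of
agent $p$ satisfies
\begin{equation}\label{eq:gaps}
|\mathcal I|\le\chi,\qquad c_p|\mathcal I|\le\gamma .
\end{equation}
The matrix $\Pi\coloneqq I-\operatorname{diag}(c)^{-1}A$ is stochastic. For
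$v\in\RR^N$ and $w=-Av=c\,(\Pi v-v)$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
2vw+w^2/c=c\big((\Pi v)^2-v^2\big)\le-Av^2 .
\end{equation}

\section{Stability Analysis}
Lemmas~\ref{lem:sample}--\ref{lem:forced} concern~\eqref{eq:sys} in rescaled
time, with a locally bounded measurable input $n$ and any locally finite sampling
instants that obey~\eqref{eq:gaps}. In these lemmas, constants depend only on
$\gamma$ and $\chi$. All signals, including $\dot y$, are set to zero at negative
times. Define
\[
Y(T)^2\coloneqq\|\sproj y(T)\|^2+\int_{T-\chi}^T\|\dot y\|^2dt .
\]

\begin{lemma}\label{lem:sample}
Let $\mu_p>0$ be Lipschitz weights on $[0,T]$ with
$|\dot\mu_p|\le\varepsilon\mu_p$, and write $[f]\coloneqq\int_0^T\mu^\top f\,dt$.
For bounded signals $w,n$, set $g=\JJ w-n$ and $D=[w^2/c]$. Then
\[
2[gw]\le\gamma e^{\varepsilon\chi}D+2\sqrt{D[n^2]},\qquad
[g^2]\le\gamma\chi e^{\varepsilon\chi}D+2[n^2].
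\]
\hfill$\triangle$
\end{lemma}
\begin{proof}
On a sampling interval $\mathcal I$ of agent $p$, truncated at $T$ if necessary,
\begin{equation}\label{eq:opial}
2\int_{\mathcal I}|(\JJ w)_pw_p|\le\Big(\int_{\mathcal I}|w_p|\Big)^2
\le|\mathcal I|\int_{\mathcal I}w_p^2,\qquad
2\int_{\mathcal I}(\JJ w)_p^2\le|\mathcal I|^2\int_{\mathcal I}w_p^2 .
\end{equation}
The weight varies on $\mathcal I$ by a factor of at most $e^{\varepsilon\chi}$.
Sum over all intervals and use~\eqref{eq:gaps}, $[w^2]\le D$, and
$g^2\le2(\JJ w)^2+2n^2$.
\end{proof}

\begin{lemma}\label{lem:free}
There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0\beta$
and $T\ge0$,
\[
Y(T)^2\le Ce^{-\varepsilon T}
\Big(\|\sproj y(0)\|^2+\int_0^Te^{\varepsilon t}\|n\|^2dt\Big).
\]
\hfill$\triangle$
\end{lemma}
\begin{proof}
Let $v=y-g$, $\mu_p=e^{\varepsilon t}$, and
$Q=\int_0^T2e^{\varepsilon t}v^\top Av\,dt$. Summing~\eqref{eq:jensen} over the
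agents gives $[\dot y^2/c]\le Q$. Moreover,
$\frac d{dt}\|\sproj y\|^2=-2v^\top Av+2g^\top\dot y$ and
$\|\sproj y\|^2\le2v^\top Av/\beta+2\|g\|^2$. Lemma~\ref{lem:sample} yields
\[
e^{\varepsilon T}\|\sproj y(T)\|^2
+\big(1-\varepsilon/\beta-\gamma e^{3\varepsilon\chi}\big)Q
\le\|\sproj y(0)\|^2+2\sqrt{Q[n^2]}+4\varepsilon[n^2].
\]
Since $\beta\le2$, the coefficient of $Q$ is at least $(1-\gamma)/2$ for small
$\varepsilon_0$. Absorb the square root by Young's inequality, and use
$\int_{T-\chi}^T\|\dot y\|^2\le e^{\varepsilon(\chi-T)}Q$.
\end{proof}

The next result shows that inputs from the last $M$ units of time have an effect
of order $\sqrt M$, whatever the schedule.

\begin{lemma}\label{lem:short}
There is a constant $C_1$ such that, if $M\ge1$, $y(0)=0$, and
$\|n(t)\|_\infty\le\rho e^{t/M}$ on $[0,T]$, then
$\|y(T)\|_\infty\le C_1\sqrt M\rho e^{T/M}$.\hfill$\triangle$
\end{lemma}
\begin{proof}
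\emph{Step 1: expansion along paths.} Add $T$ and the negative multiples of
$\gamma$ to the sampling instants of every agent. This
preserves~\eqref{eq:gaps} and does not change $y$ on $[0,T]$. For a scalar signal
$f$, let $\Phi_pf=U^\flat$, where $\dot U=c_p(f-U^\flat)$ starts from rest and is
sampled at the instants of agent $p$. Let $\mathcal I_l$ be the consecutive
sampling intervals, $\epsilon_l=c_p|\mathcal I_l|\le\gamma$, and $\bar f_l$ the
mean of $f$ on $\mathcal I_l$. The value $U_l$ of $\Phi_pf$ on $\mathcal I_l$
obeys
\begin{equation}\label{eq:filter}
U_{l+1}=(1-\epsilon_l)U_l+\epsilon_l\bar f_l .
\end{equation}
Hence the integral kernel of $\Phi_p$ on $\mathcal I_l\times\mathcal I_{l'}$ is
$c_p\prod_{l'<k<l}(1-\epsilon_k)$ for $l'<l$, and zero otherwise. This kernel is
causal, lies in $[0,1]$, and has integral one in each variable. Its form also
shows that the adjoint of $\Phi_p$ is the same filter run in reversed time.

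Let $\Phi=\operatorname{diag}(\Phi_p)$ and $v=y^\flat+n$. Since
$\dot y=c\,(\Pi v-n-y^\flat)$, we have $v=\Phi\Pi v+(I-\Phi)n$. The operator
$(\Phi\Pi)^i$ has norm at most $T^i/i!$ on bounded signals on $[0,T]$. Therefore
$v=\sum_{i\ge0}(\Phi\Pi)^i(I-\Phi)n$. Let $X_0=o,X_1,\dots$ be the Markov chain
with transition matrix $\Pi$. Let $F_i(s)$ be the kernel of
$\Phi_{X_0}\cdots\Phi_{X_i}$ at $(T,T-s)$. As $y(T)=v(T)-n(T)$,
\begin{equation}\label{eq:paths}
y_o(T)=-\int_0^\infty F_0(s)n_o(T-s)\,ds
+\sum_{i\ge1}\EE\int_0^\infty(F_{i-1}-F_i)(s)\,n_{X_i}(T-s)\,ds .
\end{equation}
Fix a realization of the chain. Each $F_i$ is a probability density on
$(0,\infty)$, and $F_0\le1$ is nonincreasing. For $i\ge1$ and $p=X_i$, the
description of the adjoint gives
\begin{equation}\label{eq:adjoint}
F_i=U^\flat,\qquad\dot U=c_p(F_{i-1}-F_i),\qquad U(0)=U(\infty)=0,
\end{equation}
with reflected sampling instants. In particular, $m_i\coloneqq\sup F_i$ is
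nonincreasing in $i$.

\emph{Step 2: unimodality.} We claim that each $F_i$ is unimodal, that is, first
nondecreasing and then nonincreasing. The interval means $\bar f_l$ of a unimodal
$f\ge0$ are unimodal. Indeed, they are monotone on either side of the interval
containing the mode, and the mean on that interval is at least the smaller of its
two neighbors. Now run~\eqref{eq:filter} from zero, and suppose $U_{l+1}<U_l$.
Then $\bar f_l<U_l\le\max_{k<l}\bar f_k$, so $\bar f$ is nonincreasing from $l$
onwards. Thus $U_{l+1}\ge\bar f_l\ge\bar f_{l+1}$, and by induction the sequence
$U$ never increases again. This proves the claim.

It follows that $F_i$ has total variation at most $2m_i$. Compare $F_{i-1}$ with
its interval means $\bar f_l$, and use
$|\mathcal I_l||\bar f_l-U_l|=|U_{l+1}-U_l|/c_p$ and $c_p\ge\gamma/\chi$. We
obtain
\begin{equation}\label{eq:tv}
\int|F_{i-1}-F_i|\le2\chi m_{i-1}+2m_i/c_p\le Cm_{i-1}.
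\end{equation}

\emph{Step 3: decay of the maximum.} Let $q_i=\int F_i^2\le m_i\le1$.
By~\eqref{eq:adjoint}, $\int U\dot U=0$, and~\eqref{eq:opial},
\[
q_{i-1}-q_i=\frac1{c_p^2}\int\dot U^2-\frac2{c_p}\int(U-U^\flat)\dot U
\ge(1-\gamma)\int\dot U^2 .
\]
Also, $\int|U|\le1+\chi\int|\dot U|\le1+2\chi$, so
$m_i^{3/2}\le\frac32\int|U|^{1/2}|\dot U|\le C(\int\dot U^2)^{1/2}$.
Consequently, for a constant $c_0\in(0,1]$,
\[
q_{i-1}-q_i\ge c_0m_i^3\ge c_0q_i^3 .
\]
This implies $q_i^{-2}\ge q_{i-1}^{-2}+c_0/2$, and so $q_i\le Ci^{-1/2}$. Summing
the first inequality over $i+1,\dots,2i$ gives $c_0\,i\,m_{2i}^3\le q_i$. Hence
$m_i\le C(1+i)^{-1/2}$.

\emph{Step 4: summation.} For $S>0$, bound the terms with $i\le6S$
by~\eqref{eq:tv}. For $i>6S$, use $\int_0^SF_{i-1}\le S^i/i!\le2^{-i}$. This
gives $\sum_{i\ge1}\int_0^S|F_{i-1}-F_i|\le C(1+\sqrt S)$. Integration against
$M^{-1}e^{-S/M}dS$ yields
$\sum_{i\ge1}\int e^{-s/M}|F_{i-1}-F_i|\,ds\le C\sqrt M$. Insert this
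into~\eqref{eq:paths}.
\end{proof}

We next bound the effective input $g$ in~\eqref{eq:sys}. Fix
$\varepsilon_1\in(0,1]$ with $\gamma e^{4\varepsilon_1\chi}\le(1+\gamma)/2$.
Given $M\ge1$, consider two choices:
\begin{itemize}
\item[(a)] $R_s=\Theta_s$ with $\ell=\sqrt M/\varepsilon_1$, and $B=2\log N$;
\item[(b)] $R_s=1_N1_N^\top/N$, and $B=1$.
\end{itemize}
For a finite horizon $T_*$, define
\[
\tn f^2\coloneqq\max_{o\in\verts}\,\sup_{T\le T_*}\,
\frac1M\int_0^\infty e^{-s/M}\big(R_sf^2(T-s)\big)_o\,ds .
\]

\begin{lemma}\label{lem:loop}
There are constants $M_0\ge1$ and $C$ such that, in both cases, $y(0)=0$ and
$M\ge M_0B$ imply $\tn g\le C\tn n$.\hfill$\triangle$
\end{lemma}
\begin{proof}
\emph{Step 1: properties of the norm.} As a supremum of weighted $L^2$
seminorms, $\tn\cdot$ satisfies Minkowski's integral inequality. It does not
increase when a signal is delayed. Since
$|\JJ f(t)|\le\int_0^\chi|f(t-s)|\,ds$, we get $\tn{\JJ f}\le\chi\tn f$.
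Furthermore,
\begin{equation}\label{eq:J}
\tn{A\heat_sf}^2\le J(s)\tn f^2,\qquad
J(s)\coloneqq\min\{1/s,B/s^2\}\le\sqrt B\,s^{-3/2}.
\end{equation}
In case (a), this follows from~\eqref{eq:heat}, because $\heat_s$ is stochastic
and commutes with every $R_{s'}$. In case (b), it follows from
$\lambda^2e^{-2\lambda s}\le J(s)$ for $\lambda\in[0,2]$.

\emph{Step 2: splitting.} By~\eqref{eq:sys}, $y=\psi+\zeta$, where
\begin{equation}\label{eq:split}
\psi(t)\coloneqq\int_0^\infty e^{-s/M}A\heat_sg(t-s)\,ds,\qquad
\zeta(t)\coloneqq\int_0^\infty(1-e^{-s/M})A\heat_sg(t-s)\,ds .
\end{equation}
Put $v=\psi-g$ and $w=-Av$. Then $\dot y=w-A\zeta$, and therefore
\begin{equation}\label{eq:leaky}
\dot\psi=-\psi/M+w,\qquad g=\JJ w-\tilde n,\qquad
\tilde n\coloneqq n+\JJ A\zeta .
\end{equation}
Apply~\eqref{eq:J} twice to $A^2\heat_s=(A\heat_{s/2})^2$. This gives
\begin{equation}\label{eq:small}
\tn{\tilde n}\le\tn n+\chi\tn g\int_0^\infty\min\{s/M,1\}J(s/2)\,ds
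\le\tn n+12\chi\sqrt{B/M}\,\tn g .
\end{equation}

\emph{Step 3: weighted energy.} Fix $o$ and $T\le T_*$, and let
$m(t)=R_{T-t}\unit_o$. Then $Am\ge\dot m$ and
$|\dot m|\le\varepsilon_1m/\sqrt M$. This is Lemma~\ref{lem:theta} in case (a),
and it is trivial in case (b). By~\eqref{eq:jensen} and the symmetry of $A$,
\[
\frac d{dt}m^\top\psi^2\le\dot m^\top(\psi^2-v^2)
+m^\top\Big(-\frac2M\psi^2-\frac{w^2}c+2gw\Big).
\]
Since $\psi^2-v^2=2\psi g-g^2$, the first term is at most
$m^\top(\psi^2/M+2\varepsilon_1g^2)$. With $\mu(t)=M^{-1}e^{-(T-t)/M}m(t)$, it
follows that
\[
\frac d{dt}\mu^\top\psi^2\le\mu^\top\big(2\varepsilon_1g^2-w^2/c+2gw\big).
\]
Take $M_0\ge1/\varepsilon_1$, so that $|\dot\mu|\le2\varepsilon_1\mu$. Integrate
from $\psi(0)=0$, and apply Lemma~\ref{lem:sample} with
$[\tilde n^2]\le\tn{\tilde n}^2$. For $D=[w^2/c]$, the result is
\[
(1-\gamma e^{4\varepsilon_1\chi})D
\le2\sqrt D\,\tn{\tilde n}+4\varepsilon_1\tn{\tilde n}^2 .
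\]
Thus $D\le C\tn{\tilde n}^2$, and Lemma~\ref{lem:sample} gives
$[g^2]\le C\tn{\tilde n}^2$. Taking the supremum over $o$ and $T$ gives
$\tn g\le C\tn{\tilde n}$, with $C$ independent of $M$. The quantity $\tn g$ is
finite. For large $M_0$, the last term of~\eqref{eq:small} can therefore be
absorbed.
\end{proof}

\begin{lemma}\label{lem:forced}
If $y(0)=0$, then, for all $T\ge0$,
\[
Y(T)\le C\sqrt{\log K}\,\sup_t\|n(t)\|,\qquad
\|y(T)\|_\infty\le C\sqrt{\log N\log K}\,\sup_t\|n(t)\|_\infty .
\]
\hfill$\triangle$
\end{lemma}
\begin{proof}
\emph{Step 1: the Euclidean bound.} Let $\rho_2=\sup_t\|n(t)\|$. Case (b) of
Lemma~\ref{lem:loop}, with $M=M_0$, gives $\int_{t-1}^t\|g\|^2\le C\rho_2^2$ for
all $t$. We have $y(T)=\int_0^\infty A\heat_sg(T-s)\,ds$. Apply Cauchy--Schwarz
in each eigenspace of $A$, using
$\int_0^\infty\lambda^2(1+s)e^{-\lambda s}ds=1+\lambda\le3$ for
$\lambda\in[\beta,2]$. Then
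\[
\|y(T)\|^2\le3\int_0^\infty\frac{e^{-\beta s}}{1+s}\|g(T-s)\|^2ds
\le C\rho_2^2\sum_{i\ge0}\frac{e^{-\beta i}}{1+i}\le C\rho_2^2\log K .
\]
As $\|\dot y\|\le2\|y\|+2\|g\|$, the first claim follows.

\emph{Step 2: local averages of $g$.} Let $\rho=\sup_t\|n(t)\|_\infty$. Use case
(a) with $M=\max\{M_0,16\chi^2C_1^2\}B$, so that $\tn g\le C\rho$. Fix $o$ and
$T$, and put $Z(s)=(\heat_sg^2(T-s))_o$. Lemma~\ref{lem:theta} gives
$\heat_s\le C\sqrt{M/s}\,\Theta_s$ for $0<s\le2M$. Hence
$\int_0^M\sqrt{s/M}\,Z\,ds\le CM\rho^2$.

For $s_0\ge M$ and $s\in[s_0,s_0+M]$, the same comparison gives
$\heat_s\le C\heat_{s_0-M}\Theta_{s-s_0+M}$. Since $\heat_{s_0-M}$ is stochastic,
the definition of $\tn g$ at time $T-s_0+M$ gives
$\int_{s_0}^{s_0+M}Z\,ds\le CM\rho^2$. With $S_l\coloneqq2^lM$, we conclude that
\begin{equation}\label{eq:Z}
\int_0^M\sqrt Z\,ds\le CM\rho,\qquad
\int_{S_l}^{2S_l}Z\,ds\le CS_l\rho^2\quad(l\ge0),
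\end{equation}
where the first inequality uses Cauchy--Schwarz and $\int_0^M\sqrt{M/s}\,ds=2M$.

\emph{Step 3: the term $\zeta$.} Let $E_l=H_o(2S_l)-H_o(S_l/2)$.
In~\eqref{eq:split}, use the first bound of~\eqref{eq:heat} on $[0,M]$ and the
second on each $[S_l,2S_l]$. By~\eqref{eq:Z},
\[
|\zeta_o(T)|\le C\rho\sqrt M+C\rho\sum_{l\ge0}\sqrt{E_l}.
\]
Telescoping gives $\sum_lE_l\le2\log N$. Let $l_0=\lceil\log_2K\rceil$. The terms
with $l<l_0$ sum to at most $\sqrt{2l_0\log N}$. For $l\ge l_0$,
Lemma~\ref{lem:heat} and $M\ge2\log N$ give
$E_l\le Ne^{-\beta S_l}\le2^{-2^{l-l_0}}$, so these terms have a bounded sum.
Thus $\|\zeta(T)\|_\infty\le C\rho\sqrt{\log N\log K}$.

Applying~\eqref{eq:heat} twice gives
$|(A^2\heat_sg(T-s))_o|\le J(s/2)\sqrt{Z(s)}$. Therefore
\[
|(A\zeta(T))_o|\le\frac2M\int_0^M\sqrt Z\,ds
+\sum_{l\ge0}\frac{4B}{S_l^2}\int_{S_l}^{2S_l}\sqrt Z\,ds\le C\rho .
\]
As $o$ and $T$ are arbitrary, $\|\tilde n(t)\|_\infty\le C\rho$ for all $t$.

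\emph{Step 4: the term $\psi$.} Let $\Psi=\max_{t\le T_*}\|\psi(t)\|_\infty$ and
$\bar\psi(t)=e^{t/M}\psi(t)$. By~\eqref{eq:leaky},
$\psi-g=\psi^\flat-\JJ\psi/M+\tilde n$. Hence
$\dot{\bar\psi}=-A(\bar\psi^\flat+\bar n)$, where
\[
\bar n_p=\big(e^{t/M}-e^{t_p(t)/M}\big)\psi_p^\flat
+e^{t/M}\big(\tilde n-\JJ\psi/M\big)_p .
\]
On $[0,T_*]$, we have $|\bar n_p|\le e^{t/M}(C\rho+2\chi\Psi/M)$.
Lemma~\ref{lem:short} and the choice of $M$ give
$\Psi\le C\rho\sqrt M+\Psi/2$. Thus $\Psi\le C\rho\sqrt{\log N}$ for every $T_*$,
which completes the proof.
\end{proof}

We now return to the original time scale.

\begin{theorem}\label{thm:main}
Let $\graph$ be static, connected, and undirected, and let~\eqref{eq:test} hold
with $\gamma<1$. Then $\attr$ is GPES for $\hyb$. There are $C,\alpha>0$,
depending only on $\gamma,h_{\min},h_{\max},k_a,k_\theta$, such that every
maximal solution $\phi$ starting in $\mathcal C$ satisfies, at every $(t,j)$ in
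its domain,
\begin{align}
|\phi(t,j)|_\attr&\le Ce^{-\alpha k_u\lambda_2t}|\phi(0,0)|_\attr
+C\|\delta\|\sqrt{\log K},\label{eq:main1}\\
\max_{p,q\in\verts}|\vartheta_p-\vartheta_q|
&\le Ce^{-\alpha k_u\lambda_2t}|\phi(0,0)|_\attr
+C\|\delta\|_\infty\sqrt{\log N\log K}.\label{eq:main2}
\end{align}
In particular, $\nu$-approximate synchronization holds for every
$\nu>C\|\delta\|_\infty\sqrt{\log N\log K}$, and this threshold is
$O(\|\delta\|_\infty\log N)$. The controls are bounded along each
solution.\hfill$\triangle$
\end{theorem}
\begin{proof}
The flows are linear with bounded inputs, and jumps from $\mathcal C$ land in
$\mathcal C$. Successive broadcasts of one agent are separated by at least
$h_-\coloneqq\min_pT_1^p/(b_p+\delta_p)$. Hence maximal solutions are defined for
all $t\ge0$, and $j\le N(1+t/h_-)$. This gives
$t\ge(t+j-N)/(1+N/h_-)$, so~\eqref{eq:main1} implies GPES.

Fix a solution, together with its perturbation and sampling instants, and put
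$z_0=|\phi(0,0)|_\attr$. Each pair $(\tilde a_p,\tilde\theta_p)$ solves a linear
system with the Hurwitz characteristic polynomial $s^2+k_\theta s+k_a$. Split
$r=r^0+r^1$ into the responses to the initial condition and to $d$.
By~\eqref{eq:r}, for some $\alpha_0>0$ depending only on $k_a,k_\theta$,
\begin{equation}\label{eq:est}
|r_p^0|+|\dot r_p^0|\le Ce^{-\alpha_0t}
\|(\tilde a_p,\tilde\theta_p)(0,0)\|,\qquad
|r_p^1|+|\dot r_p^1|\le C\delta_p .
\end{equation}
The corresponding parts of $\tilde a_p$ and $\tilde\theta_p$ obey the same
bounds.

For fixed sampling instants, \eqref{eq:sys} is linear. Write $y=y^0+y^1$, where
$y^0$ has initial value $y(0)$ and input $n^0=(r^0)^\flat-\iota$, while $y^1$ has
initial value zero and input $n^1=(r^1)^\flat$. Let $Y^0,Y^1$ be the associated
functions $Y$, evaluated at the rescaled time $k_u\Delta t$. We have
$\|\sproj y(0)\|\le Cz_0$, $\|n^0(t)\|\le Ce^{-\alpha_0t}z_0$, and
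$|n_p^1|\le C\delta_p$.

Choose $\alpha=\min\{\varepsilon_0/2,\alpha_0h_{\min}/4\}$. Since
$k_u\lambda_2\le2k_u\Delta\le2/h_{\min}$, we have
$2\alpha k_u\lambda_2\le\alpha_0$. Lemma~\ref{lem:free} with
$\varepsilon=2\alpha\beta$ and Lemma~\ref{lem:forced} now give
\begin{equation}\label{eq:parts}
Y^0\le Ce^{-\alpha k_u\lambda_2t}z_0,\qquad
Y^1\le C\|\delta\|\sqrt{\log K},\qquad
\|y^1\|_\infty\le C\|\delta\|_\infty\sqrt{\log N\log K}.
\end{equation}
Because
$|\vartheta_p-\vartheta_q|\le2\|\sproj y^0\|+2\|y^1\|_\infty+2\|r\|_\infty$, the
bound~\eqref{eq:main2} follows.

Next, $\|\eta\|\le Y^0+Y^1+\|r\|$. At every hybrid time,
\[
|\tilde\vartheta_p(t,j)|\le
\int_{\max\{0,t-h_{\max}\}}^t\big(|\dot y_p|+|\dot r_p|\big)\,ds
+|\tilde\vartheta_p(0,0)|\,\mathbf 1_{\{t\le h_{\max}\}} .
\]
The integrals of $|\dot y_p|$ are unchanged by rescaling time, and they form a
vector of norm at most $\sqrt\chi(Y^0+Y^1)$. Together with~\eqref{eq:est}
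and~\eqref{eq:parts}, this proves~\eqref{eq:main1}. Finally,
$u=a^\star1_N-a+\tilde a-k_u\lap(\WV\eta-\tilde\vartheta)$ is bounded because $z$
is.
\end{proof}

To compare with~\cite[Theorem 1]{ZP}, write~\eqref{eq:flow} with $d=0$ as
$\dot z=\mathsf Fz$, and let $b_{\min}=\min_p(b_p-\delta_p)$. That theorem assumes
that there are $\sigma,\mu>0$ and a symmetric positive definite
$P(\tau)=\operatorname{diag}(P_1,P_2(\tau),P_3)$, with
$P_2(\tau)=\operatorname{diag}(P_{2,p}e^{\sigma\tau_p})$, such that
\begin{equation}\label{eq:lmi}
2z^\top P(\tau)\mathsf Fz
-\sigma b_{\min}\tilde\vartheta^\top P_2(\tau)\tilde\vartheta
\le-\mu\|z\|^2\qquad\text{for all }(z,\tau)\in\mathcal C .
\end{equation}
Its ultimate radius is
$\kappa_2=\alpha_2\delta_{\max}/\sqrt{\alpha_1\kappa(\mu-\kappa\alpha_2)}$, and it
certifies tolerances $\nu>\sqrt2\kappa_2$. Here $\alpha_1\le\alpha_2$ are the
extreme eigenvalues of $P(\tau)$ over all timer values,
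$\kappa\in(0,\mu/\alpha_2)$, and $\delta_{\max}\ge\sqrt2\|\delta\|$ is the largest
norm of $(\WV^\top d,d,0,d)$.

\begin{corollary}\label{cor:compare}
If~\eqref{eq:lmi} holds, then so does~\eqref{eq:test} with $\gamma=0.9$, and
Theorem~\ref{thm:main} applies. Moreover,
$\kappa_2\ge\sqrt2\,h_{\min}\|\delta\|\Delta/\lambda_2$.\hfill$\triangle$
\end{corollary}
\begin{proof}
Fix $p$, and put $x=\unit_p^\top\WV P_1\WD\WV^\top\unit_p$ and
$m=\deg_pP_{2,p}e^{\sigma\tau_p}$. Evaluating~\eqref{eq:lmi} at
$z=((1+s)\WV^\top\unit_p,s\unit_p,0,0)\ne0$ gives
\[
\frac{\sigma b_{\min}m}{\deg_p}s^2+2k_u(x+m)s+2k_ux>0
\qquad\text{for all }s\in\RR .
\]
Thus $x>0$, and the discriminant is negative:
$k_u\deg_p(x+m)^2/(xm)<2\sigma b_{\min}$. As $\tau_p$ varies, $\log(m/x)$ covers
an interval of length $\sigma T_2^p$. For some $\tau_p$, therefore,
$(x+m)^2/(xm)\ge4\cosh^2(\sigma T_2^p/4)$. It follows that
\[
k_u\deg_ph_p\le\frac{k_u\deg_pT_2^p}{b_{\min}}
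<\max_{s>0}\frac{2s}{\cosh^2s}=0.895\ldots
\]
Next, evaluate~\eqref{eq:lmi} at $z=(\eta,0,0,0)$ with $\WD\eta=\lambda_2\eta$,
$\eta\neq0$. This gives $\mu\le2k_u\lambda_2\alpha_2$. Since
$\kappa(\mu-\kappa\alpha_2)\le\mu^2/(4\alpha_2)$, we obtain
$\kappa_2\ge2\alpha_2\delta_{\max}/\mu\ge\delta_{\max}/(k_u\lambda_2)$. Now use
$k_u\Delta\le1/h_{\min}$.
\end{proof}

\section{Worst-Case Examples}
The following examples show that the two ultimate bounds of
Theorem~\ref{thm:main} have the right order. The third item is the familiar
step-size obstruction for synchronous consensus.

\begin{theorem}\label{thm:lower}
Let all agents have the same timer parameters and $\delta_p=\bar\delta>0$. Write
$h=h_p$ and $\omega=k_uh$. If $\omega<1/4$, there are an absolute constant $K_0$
and a constant $c_*>0$, depending only on $k_u,h,k_a,k_\theta$, for which Items~1
and~2 hold.
\begin{enumerate}
\item Whenever $K_0\le\bar K\le2+\bar N^3$, some connected graph with $\Delta=4$,
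$N\le\bar N$, and $K\le\bar K$ has an edge $(p,q)$ and a solution starting in
$\attr$ with
$\limsup_{t\to\infty}|\vartheta_p-\vartheta_q|
\ge c_*\bar\delta\sqrt{\log\bar N\log\bar K}$.
\item On every path graph, some solution starting in $\attr$ has
$\limsup_{t\to\infty}|\phi|_\attr\ge c_*\|\delta\|\sqrt{\log K}$.
\item For any $\omega$ and $\Delta$ with $\omega\Delta\ge1$, the complete
bipartite graph with $\Delta$ nodes on each side has a solution with unbounded
skew. Thus $\gamma=1$ cannot be allowed in~\eqref{eq:test}.\hfill$\triangle$
\end{enumerate}
\end{theorem}
\begin{proof}
Let every timer start at, and be reset to, its largest value, and let it run at
its slowest rate. All agents then broadcast at the multiples of $h$. Put
$\rho_0=\bar\delta/(2/h+k_a/k_\theta)$. Let $r$ interpolate linearly any values
$r(ih)$ with $r(0)=0$ and $\|r(ih)\|_\infty\le\rho_0$. Define
\[
\dot{\tilde a}=-k_\theta\tilde a-k_ar,\quad\tilde a(0)=0,\qquad
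\tilde\theta=r+\frac{k_\theta}{k_a}\tilde a,\qquad d=\dot r-\tilde a .
\]
These signals solve the estimator equations in~\eqref{eq:flow}, and
$\|d\|_\infty\le\bar\delta$. So every such $r$ occurs along a solution starting
in $\attr$. With $W=I-\omega\lap$ and $y(0)=0$,
\begin{equation}\label{eq:disc}
y((i+1)h)=Wy(ih)+(W-I)r(ih).
\end{equation}
In Items 1 and 2, $W$ is stochastic and $W^i(W-I)\to0$ geometrically. Take any
finite list $r_0,r_1,\dots$ with $\|r_i\|_\infty\le\rho_0$. Feed it
into~\eqref{eq:disc} in reverse order, and repeat it with longer and longer
pauses during which $r=0$. Along a sequence of times tending to infinity,
\begin{equation}\label{eq:reach}
\sproj\vartheta\to\sum_iW^i(W-I)r_i .
\end{equation}

\emph{Item 1: the graph.} Let $m\ge6$ and $k$ be integers, with $k$ larger than a
suitable absolute constant. Take a complete binary tree with $mk$ generations.
Replace each edge of generation $l$ by a path of length
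$L_l=2^{\lfloor(l-1)/k\rfloor}$. Join the roots $p,q$ of two copies of this tree
by an edge. On the set of all leaves, place a cubic graph whose algebraic
connectivity is at least a positive absolute constant. Such graphs exist on every
sufficiently large even number of nodes~\cite{Friedman}. The resulting graph has
$\Delta=4$ and $N\le4^{mk}$.

We show that $K\le C4^m$, with $C$ absolute. Let $x\in\RR^N$ have mean zero on
the leaves, and put $Q=x^\top\lap x$. Let $Q_l$ be the contribution to $Q$ of the
paths of generation $l$. Let $Z_l$ be the sum of $x^2$ over their lower
endpoints, and let $Z_0=x_p^2+x_q^2$. The cubic graph gives $Z_{mk}\le CQ$. For a
branching node $o$ and either of the next two endpoints $o'$ below it,
$x_o^2\le\frac32x_{o'}^2+3(x_o-x_{o'})^2$. Averaging over the two choices gives
$Z_{l-1}\le\frac34Z_l+\frac32\,2^mQ_l$. Hence $\sum_lZ_l\le C2^mQ$. Comparing each
node with the lower endpoint of its path gives
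$\|x\|^2\le2^{m+1}\sum_lZ_l+2\cdot4^mQ\le C4^mQ$. Every vector differs from such
an $x$ by a multiple of $1_N$, so $\lambda_2\ge4^{-m}/C$.

\emph{Item 1: two test functions.} Let $N_i$ be the number of nodes at depth $i$
in one tree. Define functions of the depth by
\[
f_0=0,\quad f_i-f_{i-1}=\frac{N_0+\dots+N_{i-1}}{N_i},\qquad
\varphi_0=1,\quad\varphi_i-\varphi_{i-1}=\frac2{N_i}.
\]
Use $f$ on both trees. Use $\varphi$ on the tree of $p$ and $-\varphi$ on that of
$q$. Away from the leaves, $\lap f=-1$ and $\lap\varphi=0$. Also,
$|\varphi|\le1+2\sum_lL_l2^{-l}\le5$. In generation $l$, the increments of $f$
lie in $[L_l/4,2L_l]$. If $L_l\ge2$, the $k$ generations with path length $L_l/2$
show that $f\ge kL_l^2/16$ throughout generation $l$. Hence every increment of
$f$ at a node $o$ has square at most $4+64f(o)/k$. Similarly, $f\ge k4^m/16$ on
the leaves.

Let $X_i$ be the Markov chain with transition matrix $W$, started at either root,
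and let $\varsigma$ be the time it first reaches a leaf. Then
$f(X_{i\wedge\varsigma})-\omega(i\wedge\varsigma)$ is a martingale with mean
zero. So $\EE f(X_{i\wedge\varsigma})\le\omega i$, and the variance of the
martingale is at most
$\sum_{l<i}3\omega(4+64\omega l/k)\le12\omega i+96(\omega i)^2/k$. Suppose that
\begin{equation}\label{eq:range}
k\le\omega i\le k4^{m-5}.
\end{equation}
By Markov's inequality, $\varsigma\le i$ has probability at most $1/64$. By
Chebyshev's inequality, the martingale exceeds $90\omega i/\sqrt k$ in modulus
with probability at most $1/75$. Thus, with probability at least $29/30$,
\[
\varsigma>i\qquad\text{and}\qquad
X_i\in\mathcal B_i\coloneqq\{o:|f(o)-\omega i|\le90\omega i/\sqrt k\}.
\]

\emph{Item 1: the skew.} Let $i$ and $i'\ge(1+270/\sqrt k)i$
satisfy~\eqref{eq:range}. For large $k$, the sets $\mathcal B_i$ and
$\mathcal B_{i'}$ are disjoint. Let $\varphi^*$ equal $\varphi$ on $\mathcal B_i$
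and zero elsewhere. From the root $p$, we have
$\EE\varphi(X_{i\wedge\varsigma})=1$. Therefore $\EE\varphi^*(X_i)\ge1-10/30$,
whereas $|\EE\varphi^*(X_{i'})|\le5/30$. From $q$, the same holds with the sign
reversed. Since $|\varphi^*|\le5$,
\[
\|(W^i-W^{i'})(\unit_p-\unit_q)\|_1\ge1/5 .
\]
The range~\eqref{eq:range} contains at least $m\sqrt k/C$ nonoverlapping
intervals $[i,i']$ of this kind. Hence
$\sum_i\|W^i(W-I)(\unit_p-\unit_q)\|_1\ge m\sqrt k/C$, where the sum is over that
range. In~\eqref{eq:reach}, choose
$r_i=\rho_0\operatorname{sign}(W^i(W-I)(\unit_p-\unit_q))$ in that range and
$r_i=0$ otherwise. Then $\limsup|\vartheta_p-\vartheta_q|\ge\rho_0m\sqrt k/C$.

Finally, set $m=\lfloor c_1\log\bar K\rfloor$ and
$k=\lfloor(\log_4\bar N)/m\rfloor$, so that $N\le\bar N$. As
$\bar K\le2+\bar N^3$, a small absolute $c_1>0$ makes $k$ as large as required. A
large $K_0$ then ensures $m\ge6$ and $K\le C4^m\le\bar K$. Moreover,
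$m\sqrt k\ge\sqrt{\log\bar N\log\bar K}/C$.

\emph{Item 2.} The path has orthogonal eigenvectors
$v_l(p)=\cos(\pi l(p-\frac12)/N)$, $1\le l<N$, with $\|v_l\|^2=N/2$. The
eigenvalue of $v_l$ is
$\lambda=4\sin^2(\pi l/(2N))\in[4l^2/N^2,\pi^2l^2/N^2]$. For each
$l\in\{1,2,4,\dots\}$ with $l\le N/2$, choose $r_i=-\rho_0v_l$ for
$N^2/(4l^2)\le i<N^2/l^2$, and let all other $r_i$ vanish. These blocks are
disjoint, and each contains at least $N^2/(2l^2)$ integers. On each block,
$\omega\lambda\le1/2$ and $(1-\omega\lambda)^i\ge e^{-2\omega\lambda i}\ge e^{-5}$.
So the coefficient of $v_l$ in~\eqref{eq:reach} is at least
$2e^{-5}\omega\rho_0$. By orthogonality,
$\limsup\|\eta\|\ge e^{-5}\omega\rho_0\sqrt{2N\lfloor\log_2N\rfloor}$. Now use
$\|\delta\|=\bar\delta\sqrt N$ and $K\le2+N^3$.

\emph{Item 3.} The vector equal to $1$ on one side and $-1$ on the other is an
eigenvector of $W$ with eigenvalue $1-2\omega\Delta\le-1$. For $i\ge1$, let
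$r(ih)$ be $(-1)^i\rho_0$ times this vector. By~\eqref{eq:disc}, the modulus of
its coefficient in $y$ grows by at least $2\rho_0$ at each step.
\end{proof}

\section{Conclusion}
Under the local test~\eqref{eq:test}, the worst-case ultimate skew of
\texttt{ChronoSync} has order $\bar\delta\sqrt{\log N\log K}$, and asynchronous
broadcasts do not increase this order. The bound ranges from
$\bar\delta\sqrt{\log N}$ on expanders to $\bar\delta\log N$ on poorly connected
graphs. It is sharp over graphs with given bounds on $N$ and $K$, although a
particular graph, or another protocol, may do better. The constants have not been
optimized, so a numerical certificate may still be tighter for a small network.
The proof uses that the graph is fixed and that all neighbors of an agent hold
the same sample of its clock. The accuracy under switching graphs, link-dependent
delays, or packet losses is not addressed here.

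\begin{thebibliography}{99}
\bibitem{GS} M. Guarro and R. G. Sanfelice, ``HyNTP: A distributed hybrid
algorithm for time synchronization,'' \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem{ZP} F. M. Zegers and S. Phillips, ``ChronoSync: A decentralized
chronometer synchronization protocol for multi-agent systems,''
arXiv:2504.04347, 2025.
\bibitem{MXS} X. Meng, L. Xie, and Y. C. Soh, ``Asynchronous periodic
event-triggered consensus for multi-agent systems,'' \emph{Automatica}, vol.~84,
pp.~214--220, 2017.
\bibitem{XSR} F. Xiao, Y. Shi, and W. Ren, ``Robustness analysis of asynchronous
sampled-data multi-agent networks with time-varying delays,'' arXiv:1710.02014,
2017.
\bibitem{Kia} S. S. Kia \emph{et al.}, ``Tutorial on dynamic average consensus:
The problem, its applications, and the algorithms,'' arXiv:1803.04628, 2018.
\bibitem{FCFZ} P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, ``Average
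consensus on networks with quantized communication,'' \emph{Int. J. Robust
Nonlinear Control}, vol.~19, 2009.
\bibitem{BW} S. Biaz and J. L. Welch, ``Closed form bounds for clock
synchronization under simple uncertainty assumptions,'' \emph{Inf. Process.
Lett.}, vol.~80, 2001.
\bibitem{LLW} C. Lenzen, T. Locher, and R. Wattenhofer, ``Tight bounds for clock
synchronization,'' \emph{J. ACM}, vol.~57, 2010.
\bibitem{Lenzen} C. Lenzen, ``Gradient clock synchronization with practically
constant local skew,'' arXiv:2511.01420, 2025.
\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin,
``Disorder, entropy and harmonic functions,'' \emph{Ann. Probab.}, vol.~43, 2015.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of
Markov Diffusion Operators}. Springer, 2014.
\bibitem{Davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}.
Cambridge Univ. Press, 1989.
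\bibitem{Nash} J. Nash, ``Continuity of solutions of parabolic and elliptic
equations,'' \emph{Amer. J. Math.}, vol.~80, 1958.
\bibitem{Opial} Z. Opial, ``Sur une in\'egalit\'e,'' \emph{Ann. Polon. Math.},
vol.~8, 1960.
\bibitem{Karlin} S. Karlin, \emph{Total Positivity}. Stanford Univ. Press, 1968.
\bibitem{GST} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical
Systems: Modeling, Stability, and Robustness}. Princeton Univ. Press, 2012.
\bibitem{Friedman} J. Friedman, ``A proof of Alon's second eigenvalue conjecture
and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol.~195, 2008.
\end{thebibliography}
\end{document}
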